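# Delay-Predictability Tradeoffs against an Adversary with an Unknown Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Goal Prediction game of Tsitsiklis and Xu, an agent walks to a secret goal in a connected undirected graph while an adversary tries to name that goal in time. We study how far the agent's guarantee can be improved when the adversary observes her with a lag that she does not know. The goal is uniformly distributed, and the time budget $w$ is at least three times the diameter.

On the $n$-vertex torus of fixed dimension $m\ge2$, we characterize, up to constant factors, the risks that one strategy can achieve simultaneously at all lags. The criterion is square-summability across time scales. It implies that not knowing the lag costs a factor of $\Theta\big((\log(2+n/w))^{(m-1)/2}\big)$ in prediction risk. For arbitrary graphs, we give a simultaneous guarantee in terms of ball volumes under a stronger condition, summability. A lower bound on the binary tree shows that this condition is necessary for the guarantee to hold on all graphs.

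*Key words:* privacy, goal reaching, observation lag, unpredictable paths

## 1. Introduction

Surveillance data take time to collect and to act on. An agent who wants to hide her destination should be able to profit from this, because her most recent moves cannot yet be used against her. She will seldom know, however, how far behind the observer is.

Tsitsiklis and Xu (2018) showed that, against an observer who reacts instantly, a uniformly chosen goal can be protected with risk of order $1/w$, and no better. This holds on every connected graph, for time budgets $w$ between twice the diameter and the number of vertices. They also mention an extension in which the observer prefers to decide early. We ask how much can be added to their guarantee against observers who *must* decide early.

### 1.1. Preview of the Model

An agent moves along the edges of a graph and must reach her goal in expected time at most $w$. The adversary knows her strategy and sees her trajectory with a lag of $\ell$ steps. He has one guess, and wins if he names the goal no later than her arrival. A strategy of the agent thus has a *risk profile* $q_0\ge q_1\ge\cdots$, where $q_\ell$ is the best winning probability at lag $\ell$. The original game concerns $q_0$.

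### 1.2. Motivating Examples

A courier's location reports may reach an eavesdropper through a data broker, at a speed the courier cannot measure. Alternatively, the observer may see everything at once but need $\ell$ steps to organize an interception. The two situations give the same game, provided that an interception can also be prepared blindly before the trip.

### 1.3. The Tradeoffs

*Example: Two-dimensional torus.* If the agent knows $\ell$, she can advance along one axis while swerving randomly across a corridor of width $\ell$. In $w$ steps she creates about $w\ell$ plausible goals, which suggests a risk of order $1/(w\ell)$.

If she does not know $\ell$, she must swerve at every time scale, and the swerves compete for her limited speed. Suppose that she swerves by $\varepsilon_j2^j$ over each period of length $2^j$. On a torus, swerves at different scales partly cancel, and the relevant constraint turns out to be on $\sum_j\varepsilon_j^2$. On a tree, detours must be retraced, and the constraint is on $\sum_j\varepsilon_j$.

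### 1.4. Preview of Main Results

Let the goal be uniform on $n$ vertices, and let $w$ be at least three times the diameter.

1. On the torus of fixed dimension $m\ge2$, the optimal risk at a known lag has order $1/n+1/(w(1+\ell)^{m-1})$. Every strategy exceeds this, at some lag, by a factor of order at least $(\log(2+n/w))^{(m-1)/2}$. One strategy is within a factor of that order at all lags.

2. On any connected graph, if $\sum_j\varepsilon_j\le1$, one strategy has $q_0=O(1/n+1/w)$ and, for every $j$, risk $1/n+O\big(2^j/(w\,\mathrm{vol}(\varepsilon_j2^j))\big)$ at a lag of order $2^j$. Here $\mathrm{vol}(r)$ is the smallest size of a ball of radius $r$.

3. For no sequence in $[0,1]$ with $\sum_j\varepsilon_j=\infty$ does the preceding guarantee hold on all complete binary trees, even with larger constants.

### 1.5. Related Work

The game and the zero-lag tradeoff are due to Tsitsiklis and Xu (2018). So is the device of hiding the goal at a random position of a random route, which both of our constructions use. Erturk and Xu (2020) add noise to the agent's moves and obtain sharp constants on certain networks, against an adversary who sees the whole trajectory. We know of no earlier bounds for this game that exploit a lag.

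The closest work on positive lags concerns unpredictable paths, introduced by Benjamini, Pemantle and Peres (1998). There one bounds the probability of guessing a nearest-neighbor process on $\mathbb Z$, $k$ steps ahead, uniformly over histories. For decreasing $f$, Häggström and Mossel (1998) achieve the rate $O(1/(kf(k)))$ when $\sum_jf(2^j)<\infty$, and Hoffman (1998) proves that this condition is necessary. Our sweeps borrow the idea of superposing random drifts on many scales.

Those results would suggest a summability condition on the torus, and hence a loss of $(\log(2+n/w))^{m-1}$. The true loss is the square root of this. The agent can afford stretches on which she is predictable, as long as she does not place her goal there.

Our lower bound on the torus starts from a telescoping parallelogram identity. The same mechanism underlies the Markov convexity of Hilbert space (Lee, Naor and Peres 2009) and selective prediction (Drucker 2013, Qiao and Valiant 2019). Those arguments control a typical time, or one chosen by the predictor. We must control the arrival time, which the agent chooses. Evasion games with a fixed, known lag go back to Dubins (1957) and Karlin (1957).

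### 1.6. Organization

Section 2 sets up the game, and Section 3 states the results. Sections 4, 5 and 6 treat tori, general graphs and binary trees, respectively. Section 7 lists open variations. Three auxiliary lemmas are proved in Appendix A.

## 2. The Goal Prediction Game with a Lag

### 2.1. Agent Strategies and Trajectories

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ vertices and diameter $d$. Fix an arbitrary initial vertex $x_1$. The goal $D$ is uniform on $\mathcal V$ unless stated otherwise.

An agent strategy $\psi$ uses $D$ and private randomness to produce a walk $X_1=x_1,X_2,\dots$ in $G$. We put $X_t=x_1$ for $t\le1$. A finite walk is extended by moving back and forth along an edge determined by its last vertex. Let
$$T=\min\{t\ge1:X_t=D\},\qquad \Psi_w=\{\psi:\mathbb E(T)\le w\}.$$
Budgets $w$ are positive integers. We omit the voluntary announcements of the original model, which can only help the adversary. Shortest paths are always selected by a fixed rule.

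### 2.2. Adversary Strategies and the Risk Profile

**Definition 1 (Lagged Adversary).** At time $t\ge1$, an adversary with lag $\ell\in\{0,1,\dots\}$ knows $G$, $x_1$, $\psi$, his private randomness, and $(X_s)_{s\le t-\ell}$. He may make one guess $\widehat D$, at a time $U$ of his choice. He wins if $\widehat D=D$ and $U\le T$. The supremum of his winning probability is denoted by $q_\ell(\psi)$.

The profile $q_\ell(\psi)$ is nonincreasing in $\ell$. A blind guess at time 1 shows that $q_\ell(\psi)\ge1/n$.

### 2.3. The Price of an Unknown Lag

The minimax risk at a known lag, and the price of not knowing the lag, are
$$\mathcal Q_\ell(w)=\inf_{\psi\in\Psi_w}q_\ell(\psi),\qquad 
\mathcal R(w)=\inf_{\psi\in\Psi_w}\ \sup_{\ell\ge0}\ \frac{q_\ell(\psi)}{\mathcal Q_\ell(w)}.$$

## 3. Main Results: Characterization of Achievable Risk Profiles

Let $\mathbb Z_L^m$ be the nearest-neighbor torus, for which $n=L^m$ and $d=m\lfloor L/2\rfloor$.

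**THEOREM 1.** *For each $m\ge2$ there is a constant $C_m$ such that the following hold on $\mathbb Z_L^m$, for all $L\ge3$ and $w\ge3d$.*

*(a) For every nonnegative sequence with $\sum_{j\ge0}\varepsilon_j^2\le1$, some $\psi\in\Psi_w$ satisfies*
$$q_0(\psi)\le C_m\Big(\frac1n+\frac1w\Big),\qquad 
q_{2^j}(\psi)\le C_m\Big(\frac1n+\frac1{w(\varepsilon_j2^j)^{m-1}}\Big)\quad\forall j\ge0. \tag{1}$$

*(b) Conversely, fix any $\psi\in\Psi_w$, and define $\varepsilon_j$ by $q_{2^j}(\psi)=1/\big(w(\varepsilon_j2^j)^{m-1}\big)$. Then*
$$\sum_{j\ge0}\varepsilon_j^2\le C_m. \tag{2}$$

**COROLLARY 1.** *In the setting of Theorem 1, with constants that depend only on $m$,*
$$\mathcal Q_\ell(w)=\Theta\Big(\frac1n+\frac1{w(1+\ell)^{m-1}}\Big),\qquad 
\mathcal R(w)=\Theta\Big(\big(\log(2+n/w)\big)^{(m-1)/2}\Big).$$

For a general graph and a real $r\ge0$, let $\mathrm{vol}(r)=\min_x|\{y:\mathrm{dist}(x,y)\le r\}|$.

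**THEOREM 2.** *There is an absolute constant $C_0$ with the following property. Let $G$ be any connected graph, let $w\ge3d$, and let $\varepsilon_j\ge0$ satisfy $\sum_{j\ge1}\varepsilon_j\le1$. Then some strategy $\psi$ has $T\le w$ always, and*
$$q_0(\psi)\le\frac1n+\frac{C_0}w,\qquad 
q_{2^{j+8}}(\psi)\le\frac1n+\frac{C_0\,2^j}{w\,\mathrm{vol}(\varepsilon_j2^j)}\quad\forall j\ge1. \tag{3}$$
*Under a prior whose largest entry is $c^*$, the same strategy satisfies these bounds multiplied by $nc^*$.*

For $3d\le w\le n$, the first bound recovers the upper bound of Tsitsiklis and Xu up to a constant factor. The next theorem limits what can be added to it. Write $\log_2^+z=\max\{0,\log_2z\}$.

**THEOREM 3.** *On a complete binary tree of any depth, every $\psi\in\Psi_w$ satisfies*
$$\sum_{\ell\ge1}\frac1{\ell(\ell+1)}\log_2^+\frac1{w\,q_\ell(\psi)}\ \le\ 13+2\log_2\big(w\,q_0(\psi)\big). \tag{4}$$

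**COROLLARY 2.** *A sequence $(\varepsilon_j)_{j\ge1}$ in $[0,1]$ is summable if and only if there is a positive integer $C$ with the following property. For every connected graph, every $x_1$, and every $w\ge Cd$, some $\psi\in\Psi_w$ satisfies*
$$q_0(\psi)\le C\Big(\frac1n+\frac1w\Big),\qquad 
q_{C2^j}(\psi)\le C\Big(\frac1n+\frac{2^j}{w\,\mathrm{vol}(\varepsilon_j2^j)}\Big)\quad\forall j\ge1. \tag{5}$$

## 4. Proof of Theorem 1

Constants in this section depend only on $m$.

### 4.1. Overview of the Proof

For the upper bound, the agent follows the graph of a random function with independent fluctuations at all dyadic scales. Square-summability bounds its average slope. The slope can still be large in places, and there she advances too slowly to profit from the lag. A maximal inequality shows that, on average, at least half of the candidate positions are free of this defect at all scales. She places the goal only at those positions.

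For the lower bound, the adversary extrapolates the trajectory linearly and watches a tube around his forecasts. To escape the tube, the agent must bend her path shortly before arriving. A path cannot bend at many scales at a typical time, but the agent might arrive at an atypical one. The adversary therefore widens the tube in proportion to the bending he has already seen at coarser scales. This costs him only a constant factor, and it produces a sum that telescopes at every arrival time.

### 4.2. Sweep-based Strategies

If $L<32$, then $n$ is bounded and a shortest path satisfies Eq. (1). Otherwise, let $N=2^K$ satisfy $16N\le L<32N$, so that $K\ge1$ and $8mN\le d\le16mN$. Let $\Lambda=2^\lambda$ be the least power of two that is at least $8m$. Put $M=\lfloor w/(3d)\rfloor\ge1$. Then
$$MN\ge w/(96m). \tag{6}$$
Define amplitudes $b_i=\varepsilon_{i+\lambda+1}2^i$ for $0\le i<K-1$, and $b_{K-1}=2^{K-1}$. They satisfy $b_i\le L$ and $\sum_i(b_i/2^i)^2\le2$.

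**Definition 2 (Sweep).** For $0\le i<K$, let $F_i:[0,2N]\to\mathbb R^{m-1}$ interpolate linearly between its values at the multiples of $2^i$, which we call its *knots*. All knots are independent, and those of $F_i$ are uniform on $[0,b_i]^{m-1}$. Put $F=\sum_iF_i$, and let $Z$ be an independent uniform vertex. A *sweep* joins, by shortest paths, the waypoints
$$P_s=Z+(s,\lfloor F(s)\rfloor)\pmod L,\qquad s=0,\dots,2N.$$

The move from $P_{s-1}$ to $P_s$ takes at most $c_s=m+\|F(s)-F(s-1)\|_1$ steps. Each coordinate of $F(s)-F(s-1)$ is a sum of independent centered variables, with total variance $\sum_i(b_i/2^i)^2/6\le1$. Hence $\mathbb E(c_s)\le2m$.

Call an index $s\in\{N+1,\dots,2N\}$ *good* if
$$c_{s-k+1}+\dots+c_s\le\Lambda k\qquad\text{for all }1\le k\le N. \tag{7}$$
We count the bad indices by the covering argument for the one-sided maximal inequality. Take the largest bad index, remove an interval that witnesses the failure of Eq. (7), and repeat with the remaining bad indices. The removed intervals are disjoint and cover all bad indices. The expected number of bad indices is therefore at most
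$$\Lambda^{-1}\sum_{s=1}^{2N}\mathbb E(c_s)\le4mN/\Lambda\le N/2.$$

Now consider a reference experiment, with law $\mathbb P^\circ$. The agent performs $M$ independent sweeps, reaching the start of each by a shortest path. Write $P^a_s$ for waypoint $s$ of sweep $a$. Independently, choose $(\kappa,\sigma)$ uniformly from $\{1,\dots,M\}\times\{N+1,\dots,2N\}$. Put $Y=P^\kappa_\sigma$, and let $\mathcal G$ be the event that $\sigma$ is good in sweep $\kappa$.

We have $\mathbb P^\circ(\mathcal G)\ge1/2$. Since $\mathcal G$ does not involve the translations $Z$, the vertex $Y$ is uniform given $\mathcal G$.

**Definition 3 (Sweep-based Strategy).** Given $D=v$, the agent samples the reference experiment conditioned on $\mathcal G\cap\{Y=v\}$, and follows the resulting walk.

The pair (walk, $D$) then has the law of (walk, $Y$) under $\mathbb P^\circ(\,\cdot\mid\mathcal G)$. Conditioning at most doubles the expected length of the sweeps, so
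$$\mathbb E(T)\le1+Md+8mNM\le3Md\le w.$$

### 4.3. The Risk Profile of a Sweep-based Strategy

**PROPOSITION 1.** *The sweep-based strategy satisfies*
$$q_0\le\frac2n+\frac2{MN},\qquad 
q_{\Lambda2^{i+1}}\le\frac2n+\frac2{MN}\Big(\frac2{b_i}\Big)^{m-1}\quad(0\le i<K).$$

*Proof.* Let $k=0$ or $k=2^{i+1}$, so that $k\le N$. Fix an adversary with lag $\ell=\Lambda k$ and run him on the entire reference walk. If he guesses at time $U$, the last position he has seen is $X_u$, where $u=\max\{1,U-\ell\}$. Order the waypoints lexicographically, and let $(a^*,s^*)$ be the first one scheduled at a time at least $u$. If he never guesses, or there is no such waypoint, he loses.

Suppose that he wins and $\mathcal G$ holds. Then $U$ is at most the scheduled time of $(\kappa,\sigma)$. By Eq. (7), the scheduled time of $(\kappa,\sigma-k)$ is at least $u$. Since $(\kappa,\sigma)$ is independent of the walk and of the adversary under $\mathbb P^\circ$, his winning probability in the actual game is at most
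$$\frac2{MN}\,\mathbb E^\circ\,\#\big\{(a,s):N<s\le2N,\ (a,s-k)\ge(a^*,s^*),\ P^a_s=\widehat D\big\}. \tag{8}$$

Fix $(a_0,s_0)$ and a vertex $v$. Condition on the adversary's randomness, the sweeps before $a_0$, the translation of sweep $a_0$, and, for each $h$, the knots of its function $F_h$ at positions less than $s_0+2^h$. These data determine the walk up to waypoint $(a_0,s_0)$. They therefore determine whether $(a^*,s^*,\widehat D)=(a_0,s_0,v)$. On that event, we bound the conditional expectation of the count in Eq. (8).

Each later sweep contributes $N/n$, because its waypoints are conditionally uniform. In sweep $a_0$, at most one index $s\in(N,2N]$ has the same first coordinate as $v$, and this index is determined by the data. This proves the bound for $k=0$.

For $k=2^{i+1}$, the index counts only if $s\ge s_0+2^{i+1}$. A knot of $F_i$ nearest to $s$ is then not among the data, and it has weight at least $1/2$ in $F(s)$. Condition also on all other knots. The coordinates of $F(s)$ become independent and uniform on intervals of length between $b_i/2$ and $L$. Each coordinate of $\lfloor F(s)\rfloor$ takes a given residue modulo $L$ with probability at most $2/b_i$. Thus $P^{a_0}_s=v$ with probability at most $(2/b_i)^{m-1}$. Q.E.D.

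### 4.4. Completing the Proof of the Upper Bound

Proposition 1 and Eq. (6) give the bound on $q_0$. For the other bounds in Eq. (1), there are three cases.

- If $j\le\lambda$, use $q_{2^j}\le q_0$ and $\varepsilon_j2^j\le\Lambda$.
- If $\lambda<j<K+\lambda$, take $i=j-\lambda-1$. Then $\Lambda2^{i+1}=2^j$ and $b_i=\varepsilon_j2^j/(2\Lambda)$.
- If $j\ge K+\lambda$, take $i=K-1$. Monotonicity gives $q_{2^j}\le2/n+2\cdot4^{m-1}/N^m=O(1/n)$.

This proves part (a).

### 4.5. Proof of the Lower Bound

Our adversaries are built from the following lemma, proved in Appendix A.1.

**LEMMA 1.** *On any graph, fix $\psi$, a lag $\ell$, and a constant $A>0$.*

*(a) Suppose that the weights $a_t(v)\ge0$ are functions of $(X_s)_{s\le t-\ell}$, and that $\sum_{t\ge1}\sum_va_t(v)\le A$ on every trajectory. Then $\mathbb E\big(\sum_{t=1}^Ta_t(D)\big)\le Aq_\ell(\psi)$.*

*(b) Suppose that the sets $S_t\subseteq\mathcal V$ are functions of $(X_s)_{s\le t-\ell}$, and that $|\bigcup_{t\ge1}S_t|\le A$ on every trajectory. Then $\mathbb P(D\in S_T)\le Aq_\ell(\psi)$.*

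Fix $\psi\in\Psi_w$, and put $H=2w$ and $J=\lfloor\log_2w\rfloor$. Lift the trajectory to a walk $(z_t)_{t\in\mathbb Z}$ in $\mathbb Z^m$ that is constant for $t\le1$. Since $L\ge3$, the adversary can compute the lift of what he has seen. With $|\cdot|$ the Euclidean norm, define
$$e_j(t)=\frac{|z_t-2z_{t-2^j}+z_{t-2^{j+1}}|^2}{4^j},\qquad s_j(t)=\sum_{i=j}^Je_i(t).$$
Thus $s_j$ measures the bending at scales $2^j$ and above, and $s_j=0$ for $j>J$.

The function $\sqrt{e_i}$ is at most 2 and changes by at most $4/2^i$ per step. Hence $e_i$ changes by at most $16/2^i$ per step, and
$$|s_j(t)-s_j(t')|\le32\qquad\text{whenever }|t-t'|\le2^j. \tag{9}$$
The next lemma is proved in Appendix A.2.

**LEMMA 2.** *For each $p\ge1$ there is a constant $A_p$ such that every trajectory satisfies $\sum_{t=1}^H(1+s_0(t))^p\le A_pH$.*

**Definition 4 (Extrapolate-and-Widen).** Fix $0\le j\le J$, $\ell=2^j$, and a real $r\ge1$. For $1\le t\le H$, put
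$$y_t=2z_{t-\ell}-z_{t-2\ell},\qquad R_t=\min\big\{2\ell,\ r\,(33+s_j(t-\ell))\big\}.$$
Let $S_t$ be the image in the torus of the lattice points within distance $R_t$ of $y_t$. For $t>H$, let $S_t$ be empty.

An adversary with lag $\ell$ knows $S_t$ at time $t$.

**PROPOSITION 2.** *There is a constant $C'$ such that $|\bigcup_tS_t|\le C'wr^{m-1}$ on every trajectory.*

*Proof.* Cover $\{1,\dots,H\}$ by subintervals of $\ell$ integers, using each time at most twice. Fix one such interval $I$, and let $R=\max_{t\in I}R_t\in[1,2\ell]$. Two applications of Eq. (9) give $R\le r(97+s_0(t))$ for every $t\in I$.

Split $I$ into at most $\ell/R+1\le3\ell/R$ runs of at most $\lceil R\rceil$ consecutive times. The forecast $y_t$ moves by at most 3 per step, so the balls of one run lie in a single ball of radius $4R$. Such a ball contains at most $(9R)^m$ lattice points. Therefore
$$\Big|\bigcup_{t\in I}S_t\Big|\le3\cdot9^m\,\ell R^{m-1}\le3\cdot9^m\,r^{m-1}\sum_{t\in I}(97+s_0(t))^{m-1}.$$
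Sum over the intervals and apply Lemma 2. Q.E.D.

Define $c>0$ by $C'c^{m-1}=1/4$, and let $\varepsilon_j$ be as in part (b). Let $\mathcal J$ be the set of $j\le J$ for which $c\,\varepsilon_j2^j\ge1$.

Fix $j\in\mathcal J$ and use Definition 4 with $r=c\,\varepsilon_j2^j$. Lemma 1(b) and Proposition 2 give $\mathbb P(D\in S_T)\le1/4$. Markov's inequality gives $\mathbb P(T\le H)\ge1/2$. So, with probability at least $1/4$, we have $T\le H$ and $D\notin S_T$. On this event,
$$R_T<|z_T-y_T|=\ell\sqrt{e_j(T)}\le2\ell.$$
The minimum defining $R_T$ is thus attained by its second term, which is at least $r(1+s_j(T))$ by Eq. (9). It follows that
$$\frac{c^2\varepsilon_j^2}4\ \le\ \mathbb E\,\frac{e_j(T)}{(1+s_j(T))^2}\ \le\ \mathbb E\Big(\frac1{1+s_{j+1}(T)}-\frac1{1+s_j(T)}\Big).$$
The terms on the right are nonnegative and telescope over $0\le j\le J$. Hence $\sum_{j\in\mathcal J}\varepsilon_j^2\le4/c^2$.

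The other indices $j\le J$ have $\varepsilon_j<2^{-j}/c$, so they contribute at most $4/(3c^2)$. For $j>J$, the bounds $q_{2^j}\ge1/n$ and $w\ge L$ give $\varepsilon_j2^j\le(n/w)^{1/(m-1)}\le L\le w$. These indices contribute at most $4/3$. This proves Eq. (2), and with it Theorem 1. Q.E.D.

### 4.6. Proof of Corollary 1

For $\ell\ge1$, apply Theorem 1(a) with a single nonzero entry, $\varepsilon_j=1$ at $j=\lfloor\log_2\ell\rfloor$. Together with the bound on $q_0$, this gives the upper bound on $\mathcal Q_\ell(w)$. For the lower bound, take the least $j\ge0$ with $2^j\ge\ell$. Then use $q_\ell\ge\max\{q_{2^j},1/n\}$ and the $j$th term of Eq. (2).

Let $J^*$ be the least $j\ge0$ with $w2^{j(m-1)}>n$, so that $1+J^*=\Theta(\log(2+n/w))$. Suppose that $q_\ell(\psi)\le R\,\mathcal Q_\ell(w)$ for all $\ell$. Then $R\ge1$, and each term of Eq. (2) with $j<J^*$ is $\Omega(R^{-2/(m-1)})$. Hence $R=\Omega\big((1+J^*)^{(m-1)/2}\big)$.

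Conversely, apply Theorem 1(a) with $\varepsilon_j=(1+J^*)^{-1/2}$ for $j\le J^*$, and $\varepsilon_j=0$ otherwise. By monotonicity, $q_\ell/\mathcal Q_\ell(w)=O\big((1+J^*)^{(m-1)/2}\big)$ for $\ell\le2^{J^*}$. For larger $\ell$, use $q_\ell\le q_{2^{J^*}}=O\big((1+J^*)^{(m-1)/2}/n\big)$. Q.E.D.

## 5. General Graphs: Proof of Theorem 2

If $w<264$, a shortest path suffices. Indeed, $q_0\le264/w$, and $d<88$, so an adversary with lag $2^{j+8}$ sees no move before the arrival. Otherwise, let $M$ be the largest power of two with $264M\le w$.

The construction uses one cyclic ordering of the vertices for each scale. The following lemma is proved in Appendix A.3.

**LEMMA 3.** *For each integer $r\ge0$, there is a permutation $\theta$ of $\mathcal V$, consisting of a single cycle, such that $\mathrm{dist}(x,\theta^ix)\le16r+3$ for all $x$ and all $0\le i\le\mathrm{vol}(r)$.*

### 5.1. Nested Excursions

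Put $r_0=0$ and $r_j=\lfloor\varepsilon_j2^j\rfloor$ for $j\ge1$. We keep only the scales at which $\mathrm{vol}(r_j)/2^j$ doubles. Let $j_0=0$, and let $j_k$ be the least $j>j_{k-1}$ such that
$$2^j\le M\qquad\text{and}\qquad \mathrm{vol}(r_j)/2^j\ge2\,\mathrm{vol}(r_{j_{k-1}})/2^{j_{k-1}}.$$
Let $K$ be the last index so defined. Write
$$M_k=2^{j_k},\qquad B_k=\mathrm{vol}(r_{j_k}),\qquad h_k=16r_{j_k}+3,$$
and let $\theta_k$ be given by Lemma 3 for the radius $r_{j_k}$.

**Definition 5 (Excursion).** A level-0 excursion from $x$ takes no time and places one *mark* at $x$. For $k\ge1$, a level-$k$ excursion from $x$ proceeds as follows, always moving along shortest paths.

1. Draw an independent uniform *offset* $i\in\{0,\dots,B_k-1\}$, and put $y=\theta_k^ix$.
2. For $a=0,\dots,M_k/M_{k-1}-1$, move to $\theta_{k-1}^{aB_{k-1}}y$ and perform a level-$(k-1)$ excursion from there.
3. Return to $x$.

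The reference walk draws a uniform vertex $Z$. For $a=0,\dots,M/M_K-1$, it moves to $\theta_K^{aB_K}Z$ and performs a level-$K$ excursion. It places $M$ marks in all. Each mark is uniform on $\mathcal V$, because, given the offsets, it is the image of $Z$ under a permutation.

Choose a mark uniformly and independently of the walk. Given $D=v$, the agent samples this experiment conditioned on the chosen mark being at $v$. The joint law of the walk and the goal is then the unconditioned reference law.

Let $\lambda_k$ be the maximum duration of a level-$k$ excursion. Then $\lambda_0=0$, and Lemma 3 gives
$$\lambda_k\le\frac{M_k}{M_{k-1}}(\lambda_{k-1}+2h_{k-1})+2h_k.$$
Dividing by $M_k$ and summing, we obtain
$$\frac{\lambda_k+h_k}{M_k}\le4\sum_{i\le k}\frac{h_i}{M_i}\le4\Big(16\sum_{j\ge1}\varepsilon_j+6\Big)\le88. \tag{10}$$
Consequently, $T-1\le d+88M\le2w/3$, and $T\le w$.

### 5.2. The Risk Profile of Nested Excursions

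**PROPOSITION 3.** *If $0\le k\le K$ and $\ell\ge\lambda_k$, then $q_\ell\le1/n+2M_k/(MB_k)$.*

*Proof.* Fix a vertex $v$. For $i\ge1$, let $g_i(y)$ be the expected number of marks at $v$ in a level-$i$ excursion whose first step produced $y$. Put $g_0(y)=\mathbf 1\{y=v\}$. Since the $\theta_i$ are permutations, induction gives $\sum_yg_i(y)=M_i$.

Consider $p$ level-$i$ excursions from the vertices $\theta_i^{aB_i}y$, $0\le a<p$. Their offset ranges tile an interval, so their expected number of marks at $v$ is
$$\frac1{B_i}\sum_{b=0}^{pB_i-1}g_i(\theta_i^by)\le\Big\lceil\frac{pB_i}n\Big\rceil\frac{M_i}{B_i}. \tag{11}$$
For the children of one level-$(i+1)$ excursion, $pB_i\le B_{i+1}/2\le n$, and this bound is $M_i/B_i$. For the level-$K$ excursions, it is at most $M/n+M_K/B_K$.

Run the adversary on the reference walk, and put $u=\max\{1,U-\ell\}$. Call an excursion *fresh* if it starts at a time at least $u$. If he wins, the level-$k$ excursion containing the chosen mark is fresh, because $\ell\ge\lambda_k$. His winning probability is therefore at most $1/M$ times the expected number of marks at $\widehat D$ in fresh level-$k$ excursions.

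Fix a value of $u$. Condition on his randomness, on $Z$, and on the offsets of the excursions that start before time $u$. These data determine $X_1,\dots,X_u$, and hence whether he guesses $v$ with this value of $u$.

The excursions are the nodes of a fixed forest. In depth-first order, their starting times are nondecreasing, and each is determined by $Z$ and the earlier offsets. The offsets of fresh excursions thus remain independent and uniform under the conditioning. The starting vertices of the maximal fresh excursions are determined by the data.

Every fresh level-$k$ excursion lies in a maximal fresh excursion of some level $i\ge k$. For $i<K$, all maximal fresh excursions of level $i$ have the same parent, since at most one level-$(i+1)$ excursion starts before $u$ and ends at or after $u$. By Eq. (11), the conditional expected count is at most
$$\frac Mn+\sum_{i=k}^K\frac{M_i}{B_i}\le\frac Mn+\frac{2M_k}{B_k}.$$
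Dividing by $M$ proves the claim. Q.E.D.

### 5.3. Completing the Proof

Recall that $M>w/528$. The case $k=0$ gives $q_0\le1/n+2/M$.

If $2^j\le M$, take the largest $k$ with $j_k\le j$. Then $\mathrm{vol}(r_j)/2^j\le2B_k/M_k$, and $\lambda_k\le2^{j+8}$ by Eq. (10). Proposition 3 gives Eq. (3) with $C_0=2112$.

If $2^j>M$, then $2^{j+8}\ge512M>2w/3\ge T-1$. The adversary sees no move before the arrival, and the risk is $1/n$.

Finally, for fixed strategies, the winning probability given $D=v$ does not depend on the prior. Replacing the uniform prior by one with entries at most $c^*$ multiplies the risk by at most $nc^*$. Q.E.D.

## 6. The Binary Tree: Proof of Theorem 3

### 6.1. Proof of the Lower Bound

To have low risk at a positive lag, the agent must usually have been high in the tree shortly before arriving. We show that this makes her arrival time conspicuous to an adversary without a lag.

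Let $f(t)$ be the height of $X_t$, with leaves at height 0. Put $H=4w$, and let $E$ be the event that $D$ is a leaf and $T\le H$. By Markov's inequality, $\mathbb P(E)\ge1/4$.

For $h\ge1$, let $\ell_h$ be the least $\ell\ge1$ with $16w2^hq_\ell\le1$. Since $q_\ell\ge1/n$, this is defined exactly for $1\le h\le h^*$, for some $h^*\ge0$ smaller than the depth. Let $\mathcal A_h(t)$ be the event that $f(s)=h$ for some $s\in[t-\ell_h,t]$.

We first claim that
$$\mathbb P(\mathcal A_h(T)\mid E)\ge1/2,\qquad1\le h\le h^*. \tag{12}$$
If $t\le H$ and $f(t-\ell_h)<h$, let $S_t$ consist of the $2^{h-1}$ leaves of the height-$(h-1)$ subtree containing $X_{t-\ell_h}$. Otherwise, let $S_t$ be empty. If $E$ holds and $\mathcal A_h(T)$ fails, the agent stays in one such subtree throughout $[T-\ell_h,T]$, so $D\in S_T$. By Lemma 1(b), this has probability at most $H2^{h-1}q_{\ell_h}\le1/8$. This proves Eq. (12).

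Next, for $0\le h\le h^*$, define
$$W_h(t)=\mathbf 1\{f(t)=0\}\prod_{i=1}^h\Big(1+\frac{\mathbf 1\{\mathcal A_i(t)\}}{\ell_i}\Big).$$

**PROPOSITION 4.** *Let $1\le a\le b$, and suppose that $a=1$ or $f(a)\ge h$. Then*
$$\sum_{t=a}^bW_h(t)\le\#\{t\in[a,b]:f(t)\le h\}.$$

*Proof.* For $h=0$, the two sides are equal. For $h\ge1$, cut $[a,b]$ just before every time at which $f=h$. We treat each piece by induction on $h$.

The first piece may contain no time of height $h$. If all its heights exceed $h$, it contributes zero. Otherwise, all its heights are below $h$. In that case $a=1$ and $W_h=W_{h-1}$ on the piece, so the induction hypothesis applies.

Any other piece $I$ begins at a time $s$ with $f(s)=h$ and contains no other such time. Applying the induction hypothesis to $I$ and to a prefix of $I$ gives
$$\sum_{t\in I}W_h(t)=\sum_{t\in I}W_{h-1}(t)+\frac1{\ell_h}\sum_{t\in I,\ t\le s+\ell_h}W_{h-1}(t)\le\#\{t\in I:f(t)<h\}+1.$$
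Here we used that the prefix has at most $\ell_h$ times of height below $h$. The final 1 accounts for the time $s$. Q.E.D.

Write $W=W_{h^*}$. An adversary with lag 0 knows $W(t)$ at time $t$, and $\sum_{t=1}^HW(t)\le H$ by Proposition 4. Apply Lemma 1(a) with $a_t(v)=W(t)\mathbf 1\{v=X_t,\ t\le H\}$. We obtain
$$4w\,q_0\ \ge\ \mathbb P(E)\,\mathbb E(W(T)\mid E)\ \overset{(a)}{\ge}\ \tfrac14\,2^{\mathbb E(\log_2W(T)\mid E)}\ \overset{(b)}{\ge}\ \tfrac14\,2^{\frac12\sum_h1/\ell_h}.$$
Step (a) is Jensen's inequality. Step (b) uses Eq. (12) and the bound $\log_2(1+x)\ge x$ on $[0,1]$. Hence
$$\sum_h1/\ell_h\le8+2\log_2(wq_0).$$

On the other hand, $1/\ell_h=\sum_{\ell\ge\ell_h}1/(\ell(\ell+1))$. For each $\ell\ge1$, the number of $h$ with $\ell_h\le\ell$ is at least $\log_2^+(1/(wq_\ell))-5$. So $\sum_h1/\ell_h$ is at least the left side of Eq. (4), minus 5. This proves Theorem 3. Q.E.D.

### 6.2. Proof of Corollary 2

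Suppose that $\sum_j\varepsilon_j\le2^a$ for an integer $a\ge0$. Apply Theorem 2 to the sequence $\varepsilon'_{j+a}=2^{-a}\varepsilon_j$, with zeros elsewhere. This gives Eq. (5) with $C=2112\cdot2^a$.

Conversely, suppose that Eq. (5) can always be met. Fix $J$, and take a complete binary tree with budget $w=Cd$. Choose the depth to be at least $2^J$, and large enough that $w/n\le2^{-2^J}$.

For $r\le2^J$, every vertex is within distance $\lfloor r/2\rfloor$ of a vertex of height at least $\lfloor r/2\rfloor$. Counting the descendants of that vertex gives $\mathrm{vol}(r)\ge2^{r/2-1}$. Eq. (5) therefore implies
$$wq_0\le2C,\qquad wq_{C2^j}\le4C\,2^{\,j-\varepsilon_j2^{j-1}}\quad(1\le j\le J).$$
The lags in $[C2^j,C2^{j+1})$ have total weight $1/(C2^{j+1})$ in Eq. (4). Thus
$$\sum_{j=1}^J\frac{\varepsilon_j2^{j-1}-j-\log_2(4C)}{C2^{j+1}}\le13+2\log_2(2C).$$
This bounds $\sum_{j\le J}\varepsilon_j$ independently of $J$. Q.E.D.

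## 7. Conclusions and Model Variations

An observation lag lets the agent improve on the inverse relation between risk and delay, even when she does not know the lag. The improvements at different lags draw on a common budget, which is quadratic on tori and linear in the worst case over graphs. Two variations remain open.

*Other geometries.* Corollary 2 is sharp over the class of all graphs, but Theorem 1 shows that individual graphs can allow more. It would be interesting to know whether Markov convexity determines the correct condition on other graphs of polynomial growth.

*Non-uniform priors.* Our lower bounds assume a uniform goal, and Theorem 2 depends on the prior only through its largest entry. We have not determined the achievable profiles for a general prior.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

The adversary draws $\xi$ uniformly from $[0,A)$. As time passes, he assigns consecutive intervals of lengths $a_t(v)$ to the pairs $(t,v)$, starting from 0. He guesses $v$ at time $t$ if $\xi$ lies in the interval of $(t,v)$. Given the goal and the trajectory, he wins with probability $\sum_{t\le T}a_t(D)/A$. This proves (a).

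For (b), let $a_t(v)=1$ if $t$ is the first time at which $v\in S_t$, and $a_t(v)=0$ otherwise. Q.E.D.

### A.2. Proof of Lemma 2

We use the following form of the inequality of John and Nirenberg (1961). Let $g$ be integrable on a bounded real interval $I_0$, with mean $\bar g$. Suppose that every subinterval $I$ admits a constant $c_I$ with $\int_I|g-c_I|\le B|I|$. Then, for each $p\ge1$,
$$\int_{I_0}|g-\bar g|^p\le A'_pB^p|I_0|,$$
where $A'_p$ depends only on $p$.

Put $u_j(t)=(z_t-z_{t-2^j})/2^j$. Then $|u_j(t)|\le1$ and $u_{j+1}(t)=\frac12\big(u_j(t)+u_j(t-2^j)\big)$. By the parallelogram identity,
$$e_j(t)=2|u_j(t)|^2+2|u_j(t-2^j)|^2-4|u_{j+1}(t)|^2.$$

Let $I$ be an interval of $N$ integers, and put $E_j=\sum_{t\in I}|u_j(t)|^2\in[0,N]$. Shifting $I$ by $2^j$ introduces at most $2^j$ new times, so
$$\sum_{t\in I}e_j(t)\le4E_j-4E_{j+1}+2^{j+1}.$$
With $k=\lceil\log_2N\rceil$, summing over $j<k$ gives
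$$\sum_{t\in I}\big(s_0(t)-s_k(t)\big)\le4N+2^{k+1}\le8N. \tag{13}$$
The summands are nonnegative, and $s_k$ varies by at most 32 on $I$, by Eq. (9). So the average distance of $s_0$ from a suitable constant on $I$ is at most 40.

Let $g(y)=s_0(\lceil y\rceil)$ on $(0,H]$. A real interval of length $y\ge1$ meets at most $3y$ unit cells. On a shorter interval, $g$ varies by at most 32. Hence $g$ satisfies the hypothesis of the John–Nirenberg inequality with $B=120$.

For $I=\{1,\dots,H\}$ we have $k>J$, so $s_k=0$, and Eq. (13) gives $0\le\bar g\le8$. The lemma follows. Q.E.D.

### A.3. Proof of Lemma 3

Choose a maximal set of centers at pairwise distances greater than $2r$, and assign each vertex to a nearest center. Each resulting cell contains the ball of radius $r$ around its center and lies within the ball of radius $2r$. It therefore has at least $\mathrm{vol}(r)$ vertices, and diameter at most $4r$ in $G$.

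Join two cells if an edge of $G$ runs between them. This graph of cells is connected. By a theorem of Sekanina (1960) and Karaganis (1968), the vertices of any finite connected graph can be ordered cyclically so that consecutive ones are at distance at most 3. Order the cells in this way, list the vertices cell by cell, and let $\theta$ be the cyclic successor map.

For $0\le i\le\mathrm{vol}(r)$, the vertex $\theta^ix$ lies in the cell of $x$ or in the next cell. It can be reached from $x$ by crossing at most four cells and three connecting edges. Its distance from $x$ is thus at most $16r+3$. Q.E.D.
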